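# The price of non-normality in model-free row selection for matrix-valued predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-free selection of the active rows of a $p\times q$ predictor with false discovery rate (FDR) control has been justified under matrix normality, and simulations suggest that normality is dispensable. We determine what it costs to drop it. The predictor is $\mathbf X=\mathbf A\mathbf Z\mathbf B^T$, where the row and column covariances are known but their square roots $\mathbf A,\mathbf B$ are not. The entries of $\mathbf Z$ are i.i.d., with a density ratio to the normal that lies in $[1/2,3/2]$ and has Sobolev smoothness $\beta\ge1$. The response is bounded and depends on at most $s$ rows. Suppose $p\asymp q$ and $\sqrt q\le n\le pq$. For procedures that control the FDR over this class, the smallest squared signal that can be found on exactly normal data is
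$$\frac{\sqrt q+\min(n^{1/\beta},s)}{n},$$
up to logarithmic factors and in the worst case over the row covariance. If FDR control is needed only under normality, the second term disappears. The lower bound applies to all procedures, and for $\beta\ge2$ it uses only symmetric log-concave entries. A mirror statistic preceded by an exponential-time normality check attains the rate.

**Keywords:** Mirror statistics, minimax lower bound, independent component model, Stein's lemma

## 1 Introduction

When each subject in a study contributes a matrix, such as an EEG recording indexed by electrode and time, a basic question is which rows carry information about a response. Yan, Zhang & Zhao (2026) address this question without modelling the response. For $Y\in\mathbb R$ and $\mathbf X\in\mathbb R^{p\times q}$, let the active set $\mathcal I\subset[p]$ be the smallest set of rows with $Y\perp\!\!\!\perp\mathbf X\mid\mathbf X_{\mathcal I\cdot}$. A selection rule $\widehat{\mathcal I}$, computed from $n$ independent observations, has
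$$\mathrm{FDP}=\frac{|\widehat{\mathcal I}\setminus\mathcal I|}{|\widehat{\mathcal I}|\vee1},\qquad \mathrm{FDR}=\mathrm E[\mathrm{FDP}].$$

Their method rests on Stein's lemma. If $\mathbf X\sim\mathcal{MN}_{p,q}(\mathbf 0,\mathbf U,\mathbf V)$ and $\boldsymbol\Omega=\mathbf U^{-1}$, then the inactive rows of $\boldsymbol\Omega\,\mathrm E[Y\mathbf X]$ vanish. They estimate this matrix on two halves of the sample and form mirror statistics (Dai et al. 2023, Zhao & Xing 2022). They also suggest that the method tolerates non-normality. As evidence, they simulate $\mathbf X=\mathbf U^{1/2}\mathbf Z\mathbf V^{1/2}$ with uniform, Laplace and logistic entries in $\mathbf Z$.

We ask how far this robustness can be turned into a guarantee, by their procedure or any other. Consider the model
$$\mathbf X=\mathbf A\mathbf Z\mathbf B^T,\qquad \mathbf A\mathbf A^T=\mathbf U,\quad \mathbf B\mathbf B^T=\mathbf V,\quad Z_{kl}\overset{\text{i.i.d.}}{\sim}g, \tag{1}$$
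where $\mathbf A,\mathbf B$ are invertible and $g$ has mean zero and variance one. This is the matrix independent component model of Virta et al. (2017) with a common marginal. Arbitrary square roots are natural here. A change of column basis, such as passing from time to frequency, preserves every row hypothesis but does not preserve the symmetric root.

**Earlier work.** Shah & Peters (2020) show that conditional independence cannot be tested without restrictions, and Sutherland (2026) studies the pointwise version of this question. Neykov et al. (2021) obtain minimax rates under smoothness. These lower bounds vary a whole family of conditional distributions, whereas the predictor law in (1) has only one unknown univariate density.

On the positive side, Hall & Li (1993) show that the linearity behind Stein's lemma holds approximately for most projections. Barber et al. (2020) and Berrett et al. (2020) bound the error of specific procedures by a divergence between the true and working laws. Fan et al. (2025) give conditions under which Gaussian knockoffs stay asymptotically valid for non-Gaussian predictors. To our knowledge, no earlier result quantifies the power that every procedure must give up to be valid under (1).

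**Contributions.** For $p\asymp q$, $\sqrt q\le n\le pq$, a bounded response and at most $s$ active rows, we prove the following.

- For one well-conditioned $\mathbf U$ and every $\mathbf V$, FDR control over $\beta$-smooth entry densities adds $\min(n^{1/\beta},s)/n$, up to a logarithm, to the squared detection threshold at normal laws. This holds even when $\mathbf U$ and $\mathbf V$ are known (Section 3.1).
- For all known $\mathbf U$ and $\mathbf V$, an exponential-time procedure controls the FDR over the same class and attains this threshold at normal laws, up to logarithms (Section 3.2).

Hiding a non-Gaussian law along a random direction is an idea from Diakonikolas et al. (2017), and a periodic version appears in Bruna et al. (2021). Those constructions keep a Gaussian orthogonal complement. Model (1) leaves no such complement, and Lemmas A.1 and A.2 deal with this. The term $\sqrt q/n$ is classical (e.g., Ingster et al. 2010).

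**Notations.** We write $\varphi$ for the standard normal density, $\|\cdot\|$ for the Euclidean norm, and $\wedge,\vee$ for minimum and maximum. Throughout,
$$q\to\infty,\qquad p\asymp q,\qquad \sqrt q\le n\le pq,\qquad 1\le s\le p-1, \tag{2}$$
and $n$ is even. Constants $c,C$ depend only on the bounds on $p/q$ and on the fixed parameters $\beta,\Lambda$ below. All statements are for sufficiently large $q$.

## 2 Problem setup

**Definition 2.1.** Fix $\beta\ge1$ and $\Lambda>0$. The class $\mathcal G_\beta$ consists of the densities $g=r\varphi$ with mean zero and variance one such that
$$\tfrac12\le r\le\tfrac32,\qquad \sum_{k\ge1}k^\beta r_k^2\le\Lambda^2,$$
where $r_k$ is the coefficient of $r$ on the $k$-th orthonormal Hermite polynomial.

For integer $\beta$, the second condition says that $r$ has $\beta$ derivatives in $L^2(\varphi)$. Given $\mathbf U$ and $\mathbf V$, let $\mathcal P$ be the set of laws of $(Y,\mathbf X)$ satisfying (1) with $g\in\mathcal G_\beta$, $|Y|\le1$ and $|\mathcal I|\le s$. Let $\mathcal P_{\mathrm N}\subset\mathcal P$ be the subset with $g=\varphi$. Selection rules may be randomized and may use $\mathbf U,\mathbf V,s,\beta,\Lambda$.

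We measure the signal in row $j$ by the standardized length of the $j$-th row of $\boldsymbol\Omega\,\mathrm E[Y\mathbf X]$:
$$\rho_j=\|\mathrm E[Y\mathbf T_j]\|,\qquad \mathbf T_j=\Omega_{jj}^{-1/2}\,\mathbf V^{-1/2}\mathbf X^T\boldsymbol\Omega\,\mathbf e_j .$$
Under normality, inactive rows have $\rho_j=0$. This can fail for each of the three entry laws simulated by Yan et al. (2026).

**Example 2.2.** Let $\mathbf U$ be compound symmetric with positive correlation, so that $\mathbf A=\mathbf U^{1/2}=x\mathbf I+y\mathbf 1\mathbf 1^T$ with $x,y>0$. Let $g$ have fourth cumulant $\kappa_4\ne0$, and take $Y=X_{11}^3$. Then
$$\mathrm E[YZ_{kl}]=3\,\mathrm{Var}(X_{11})A_{1k}B_{1l}+\kappa_4A_{1k}^3B_{1l}^3 .$$
For every $j\ne1$, the $j$-th row of $\boldsymbol\Omega\,\mathrm E[Y\mathbf X]=\mathbf A^{-1}\mathrm E[Y\mathbf Z]\mathbf B^T$ is therefore
$$-\kappa_4\,\frac{y(x+y)(x+2y)}{x+py}\,(B_{11}^3,\dots,B_{1q}^3)\,\mathbf B^T\ne\mathbf 0,$$
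although $Y$ is a function of row 1. These rows remain nonzero if $Y$ is truncated at a high enough level.

The next lemma bounds such spurious signals. Put $D(g)=\int(r-1)^2\varphi$.

**Lemma 2.3.** *Under any law in $\mathcal P$, every inactive row satisfies*
$$\rho_j^2\le2\min\big\{\Lambda^{2/\beta}D(g)^{1-1/\beta},\ (s+1)D(g)\big\}.$$

What matters is thus how small a value of $D(g)$ the data can certify. There are $npq$ draws from $g$, but they are seen through rotations with about $q^2$ unknown parameters. The answer turns out to be about $1/n$.

## 3 Row selection beyond normality

Define
$$d=\sqrt q+(n^{1/\beta}\wedge s).$$
All proofs are in the Supplement below.

### 3.1 A lower bound for all procedures

**Theorem 3.1.** *Assume (2). There is a row covariance $\mathbf U$ with eigenvalues in $[1/3,3]$ such that, for every $\mathbf V$, there are families $\mathcal P_0\subset\mathcal P$ and $\mathcal P_1\subset\mathcal P_{\mathrm N}$ with $Y\in\{-1,1\}$ and the following properties.*

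*(i) Under $\mathcal P_0$, row $p$ is inactive. The density $g$ is even, satisfies $\sup|g/\varphi-1|\le n^{-1/2}$, and is log-concave if $\beta\ge2$.*

*(ii) Under $\mathcal P_1$, row $p$ is the only active row, and $\rho_p^2\ge c\,d/(n\log q)$.*

*(iii) Uniformly over all selection rules,*
$$\sup_{\mathcal P_0}\mathrm{FDR}+\sup_{\mathcal P_1}\big\{\mathrm{FDR}+\Pr(\widehat{\mathcal I}=\emptyset)\big\}\ge1-o(1).$$

Thus a rule with FDR at most $a$ on $\mathcal P$ selects nothing, with probability at least $1-2a-o(1)$, under some normal law with the signal in (ii). Conversely, suppose a rule has FDR at most $a$ and power tending to one on $\mathcal P_1$. Then its FDR is at least $1-a-o(1)$ under a law whose entry density is within a factor $1\pm n^{-1/2}$ of normal.

The uniform, Laplace and logistic densities are all even and log-concave. Taking $\beta=2$ gives a bound for that family.

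**Corollary 3.2.** *Assume (2) and take $\mathbf U$ as in Theorem 3.1. Suppose a rule has FDR at most $a$ under (1) whenever $g$ is positive, even and log-concave, $|Y|\le1$ and $|\mathcal I|\le s$. Then there is a normal law with one active row and*
$$\rho_p^2\ge c\,\frac{\sqrt q+(\sqrt n\wedge s)}{n\log q}$$
*under which the rule selects nothing with probability at least $1-2a-o(1)$.*

In the construction, each of the first $s$ rows contains a copy of row $p$ scaled by $s^{-1/2}$. A ripple in the entry density at frequency $\omega$ turns this small shift into a phase shift. A response that pools these phases depends only on the first $s$ rows. Unless the column rotation is known, however, it looks like a response that depends only on row $p$.

### 3.2 A matching procedure

We use the mirror statistic of Yan et al. (2026), with the known covariances used for standardization. For halves $\mathcal D_1,\mathcal D_2$ of the sample, let
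$$u_j=\langle\widehat{\boldsymbol\mu}_j^{(1)},\widehat{\boldsymbol\mu}_j^{(2)}\rangle,\qquad \widehat{\boldsymbol\mu}_j^{(m)}=\frac2n\sum_{i\in\mathcal D_m}Y_i\mathbf T_{ij}.$$

Partition $\mathbb R$ into $q^2$ equal subintervals of $[-\sqrt{10\log q},\sqrt{10\log q}\,]$ and two tails. Let $\pi(g)$ be the vector of cell probabilities, and put $H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|$. Let $\mathcal O$ be a product of $q^{-10}$-nets, in operator norm, of the orthogonal groups $O(p)$ and $O(q)$. It can be chosen with $\log|\mathcal O|\le Cq^2\log q$.

**Algorithm 1: Row selection with a normality check**

1. For each $(\mathbf O_1,\mathbf O_2)\in\mathcal O$, compute the cell frequencies $\widehat\pi$ of the $npq$ entries of $\mathbf O_1^T\mathbf U^{-1/2}\mathbf X_i\mathbf V^{-1/2}\mathbf O_2$, $i\in[n]$.
2. If $H^2(\widehat\pi,\pi(\varphi))>C_1\log q/n$ for some pair, select nothing.
3. Otherwise, select the rows with $u_j>\tau=C_2\,d\log q/n$.

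**Theorem 3.3.** *Assume (2). For suitable constants $C_1,C_2$ and all known $\mathbf U,\mathbf V$, Algorithm 1 satisfies*
$$\sup_{\mathcal P}\Pr(\widehat{\mathcal I}\not\subset\mathcal I)\to0,\qquad \inf_{\mathcal P_{\mathrm N}}\Pr\big(\{j:\rho_j^2\ge4\tau\}\subset\widehat{\mathcal I}\big)\to1 .$$
*In particular, its FDR tends to zero uniformly on $\mathcal P$.*

For any fixed level $a\in(0,1/2)$, the two theorems locate the worst-case squared detection threshold between $c\,d/(n\log q)$ and $C\,d\log q/n$.

**Remark 3.4.** If validity is required only on $\mathcal P_{\mathrm N}$, inequality (B.2) below shows that the threshold $C\sqrt{q\log q}/n$ suffices. Up to logarithms, robustness is therefore free exactly when $s\lesssim\sqrt q$ or $n\lesssim q^{\beta/2}$. For $n\asymp pq$ and $s\ge q^{1/2+c}$, the loss is polynomial for every $\beta<4$. For $\beta=1$, a squared signal of order $1/\log q$ cannot be found reliably with any $n\le s$, whereas $n\gg\sqrt q\log^{3/2}q$ suffices under normality.

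## 4 Discussions

Normal-theory row selection cannot in general be extended to smooth non-normal entries without losing power on normal data. The loss is governed by the smoothness of one univariate density and by the number of active rows. Transposing $\mathbf X$ gives the corresponding statements for columns.

The lower bound uses an unknown square root of $\mathbf V$ and responses that may involve all columns. It does not cover the submodel in which $\mathbf B$ is known to be the symmetric root, and it does not impose column sparsity. It is also asymptotic, with small constants, so it does not contradict the simulations of Yan et al. (2026).

The upper bound assumes known covariances, guarantees power only at normal laws, and searches exponentially many rotations. We do not know whether a polynomial-time rule can attain the same rate. Closing the $\log^2q$ gap between the bounds is also open.

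## Supplement

### A Proof of Theorem 3.1

#### A.1 Reduction

Let $\gamma=s^{-1/2}$, $\mathbf A=\mathbf I+\gamma\sum_{k\le s}\mathbf e_k\mathbf e_p^T$ and $\mathbf U=\mathbf A\mathbf A^T$. The eigenvalues of $\mathbf U$ are $1$ and $(3\pm\sqrt5)/2$. Write $\mathbf w_1,\dots,\mathbf w_p\in\mathbb R^q$ for the rows of $\mathbf W=\mathbf A^{-1}\mathbf X\mathbf V^{-1/2}$. The $k$-th row of $\mathbf X\mathbf V^{-1/2}$ is $\mathbf w_k+\gamma\mathbf w_p$ for $k\le s$, and $\mathbf w_k$ otherwise. Also
$$\mathbf T_p=2^{-1/2}\Big(\mathbf w_p-\gamma\sum_{k\le s}\mathbf w_k\Big).$$

Let $Q_0$ be the law under which $\mathbf W$ is standard normal and $Y$ is an independent uniform sign. Norms $\|\cdot\|_k$ and inner products of functions are taken under $Q_0$.

Put $\phi=\mathbb 1(p\in\widehat{\mathcal I})/(|\widehat{\mathcal I}|\vee1)$. Under (i), $\mathrm{FDP}\ge\phi$. Under (ii), $\mathrm{FDP}+\mathbb 1(\widehat{\mathcal I}=\emptyset)=1-\phi$. Hence (iii) follows once we find mixtures of $n$-sample laws from $\mathcal P_0$ and from $\mathcal P_1$ at total variation distance $o(1)$.

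Set $\omega^2=n^{1/\beta}\wedge s$, and suppose first that $\omega^2<\sqrt q$. Take $\mathcal P_0=\{Q_0\}$. Let $\mathcal P_1$ consist of the normal laws with $\mathrm E[Y\mid\mathbf X]=m\,\mathrm{sign}(\mathbf v^T\mathbf w_p)$, where $m^2=\sqrt q/(n\log q)$ and $\mathbf v\in\{\pm q^{-1/2}\}^q$. Then $\rho_p^2=m^2/\pi$, which gives (ii).

For independent uniform $\mathbf v,\mathbf v'$, the variable $\xi=(2/\pi)\arcsin(\mathbf v^T\mathbf v')$ is symmetric and $|\xi|\le|\mathbf v^T\mathbf v'|$. The likelihood ratio of the mixture therefore has second moment
$$\mathrm E(1+m^2\xi)^n\le\mathrm E\cosh(nm^2\mathbf v^T\mathbf v')\le e^{n^2m^4/(2q)}\to1 .$$
This settles the first case. From now on, $\omega^2\ge\sqrt q$.

#### A.2 The two families

Let $\delta=(25e)^{-4}$, and let $c_0\le\delta^2/256$ be a positive constant fixed at the end. The constants $C$ below do not depend on $c_0$. Set
$$\varepsilon^2=\frac{c_0}{n},\qquad\theta=\gamma\omega\le1,\qquad\sigma^2=\frac1{30\log q},\qquad\lambda=\frac{\sigma}{\sqrt{sq}} .$$
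Since $n\ge\omega^{2\beta}\ge\omega^2\ge\sqrt q$,
$$\varepsilon^2\omega^{2\beta}\le c_0,\qquad q\varepsilon^2\le c_0\omega^2. \tag{A.1}$$

Define $g=r\varphi$ by
$$r(z)=1+\varepsilon\big\{\cos\omega z-(1-\omega^2)e^{-\omega^2/2}-\omega^2e^{(1-\omega^2)/2}\cos z\big\}.$$
The two exponentially small corrections make the mass and the variance of $g$ equal to one. The density is even, and $|r-1|\le2\varepsilon\le n^{-1/2}$.

The squared Hermite coefficients of $\cos\omega z$ are at most the Poisson probabilities $e^{-\omega^2}\omega^{2k}/k!$. Hence $\sum_kk^\beta r_k^2\le C\varepsilon^2\omega^{2\beta}\le Cc_0$, and $g\in\mathcal G_\beta$ for small $c_0$. If $\beta\ge2$, then (A.1) gives $(\log g)''\le-1+|r''|/r\le-1+4\varepsilon\omega^2<0$.

For $\mathbf R\in O(q)$ with columns $\mathbf b_l$, define
$$f_{\mathbf R}=\lambda\sum_{k\le s}\sum_{l\le q}\sin\big(\omega\,\mathbf b_l^T(\mathbf w_k+\gamma\mathbf w_p)\big),\qquad h_{\mathbf R}=\frac{\lambda s\varepsilon}{2}\sum_{l\le q}\sin(\theta\,\mathbf b_l^T\mathbf w_p).$$
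Write $\mathrm{cl}(x)$ for $x$ clipped to $[-1,1]$. The two families are as follows.

- Under $P_{\mathbf R}\in\mathcal P_0$, $\mathbf W=\mathbf Z\mathbf R^T$ with $Z_{kl}$ i.i.d. from $g$, and $\mathrm E[Y\mid\mathbf X]=\mathrm{cl}(f_{\mathbf R})$.
- Under $Q_{\mathbf R}\in\mathcal P_1$, $\mathbf W$ is standard normal, and $\mathrm E[Y\mid\mathbf X]=\mathrm{cl}(h_{\mathbf R})$.

The law $P_{\mathbf R}$ satisfies (1) with $\mathbf B=\mathbf V^{1/2}\mathbf R$, and its response depends only on the first $s$ rows of $\mathbf X$. This proves (i).

*Clipping is rare.* Under $P_{\mathbf R}$, condition on row $p$ of $\mathbf Z$. Then $f_{\mathbf R}$ is a sum of $sq$ independent terms bounded by $\lambda$. Its conditional mean is $\lambda s\mu\sum_l\sin(\theta Z_{pl})$, where $\mu=\mathrm E\cos\omega Z_{11}$ satisfies $|\mu|\le\varepsilon$. Since $g$ is even and $r\le3/2$,
$$\mathrm Ee^{t\sin\theta Z_{11}}\le\mathrm E\cosh(t\theta Z_{11})\le1+\tfrac32(e^{t^2\theta^2/2}-1)\le e^{t^2\theta^2}.$$
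With Hoeffding's lemma, this gives
$$\mathrm E_{P_{\mathbf R}}e^{tf_{\mathbf R}}\le e^{t^2\sigma^2/2+t^2\sigma^2\varepsilon^2\omega^2}\le e^{3t^2\sigma^2/2},\qquad \mathrm E_{Q_0}e^{th_{\mathbf R}}\le e^{t^2\sigma^2\varepsilon^2\omega^2}. \tag{A.2}$$
Each function is thus clipped with probability at most $2q^{-5}$. Both are bounded by $\sqrt{sq}\le Cq$.

*The signal.* Under $Q_{\mathbf R}$, only row $p$ is active. Gaussian integration by parts gives
$$\|\mathrm E[h_{\mathbf R}\mathbf w_p]\|=\tfrac12\lambda s\varepsilon\theta e^{-\theta^2/2}\sqrt q=\tfrac12\sigma\varepsilon\omega e^{-\theta^2/2}.$$
By Bessel's inequality, clipping changes this by at most $\|h_{\mathbf R}-\mathrm{cl}(h_{\mathbf R})\|_2=O(q^{-3/2})=o(\sigma\varepsilon\omega)$. Hence $\rho_p\ge\sigma\varepsilon\omega/5$. Since $\omega^2\ge d/2$, this proves (ii).

*Simplified densities.* Put $\Pi(\mathbf z)=\prod_l(1+\varepsilon\cos\omega z_l)$, and define the possibly signed functions
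$$F_{\mathbf R}=(1+Yf_{\mathbf R})\prod_{k\le p}\Pi(\mathbf R^T\mathbf w_k),\qquad G_{\mathbf R}=1+Yh_{\mathbf R}.$$
They differ from $dP_{\mathbf R}/dQ_0$ and $dQ_{\mathbf R}/dQ_0$ by $O(q^{-4})$ in $L^1$. Indeed, removing the clipping costs $O(q^{-4})$, and removing the corrections in $r$ costs $O(q^3\omega^2e^{-\omega^2/2})$. The $n$-fold products then differ by at most $(1+O(q^{-4}))^n-1=o(1)$. It remains to prove, for Haar distributed $\mathbf R$, that
$$\big\|\mathrm E_{\mathbf R}F_{\mathbf R}^{\otimes n}-\mathrm E_{\mathbf R}G_{\mathbf R}^{\otimes n}\big\|_2^2\to0. \tag{A.3}$$

#### A.3 Resonances between two rotations

Let $\mathcal T=\{0,\pm1,\pm2\}^q$, and write $|\mathbf t|$ for the number of nonzero entries of $\mathbf t$. Given $\mathbf R,\mathbf R'$, call $(\mathbf t,\mathbf t')\in\mathcal T^2$ *resonant* if $\|\mathbf R\mathbf t+\mathbf R'\mathbf t'\|\le\delta$. Since $\delta<1/2$, each vector has at most one partner on either side, and $\mathbf 0$ is paired only with $\mathbf 0$. The first components of the resonant pairs span a subspace, as do the second components. Let $N$ be the larger of the two dimensions.

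**Lemma A.1.** *For independent Haar matrices $\mathbf R,\mathbf R'$ and $k\ge1$, $\Pr(N\ge k)\le2e^{-qk}$.*

*Proof.* The matrix $\mathbf O=\mathbf R'^T\mathbf R$ is Haar distributed. Fix linearly independent $\mathbf t_1,\dots,\mathbf t_k\in\mathcal T$ and arbitrary $\mathbf t_1',\dots,\mathbf t_k'\in\mathcal T$. Let $\ell_i$ be the distance from $\mathbf t_i$ to the span of its predecessors.

Given $\mathbf O\mathbf t_1,\dots,\mathbf O\mathbf t_{i-1}$, the vector $\mathbf O\mathbf t_i$ is uniform on a sphere of radius $\ell_i$ and dimension $q-i$. The part of this sphere within distance $\delta$ of $-\mathbf t_i'$ lies on the boundary of a convex body contained in a ball of radius $\delta$. Surface area is monotone for convex bodies, so this part has probability at most $(\delta/\ell_i)^{q-i}$.

For each $j\le k$, the product $\prod_{i\le j}\ell_i^2$ is the Gram determinant of independent integer vectors, so it is at least one. Therefore
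$$\prod_{i\le k}\ell_i^{q-i}=\Big(\prod_{i\le k}\ell_i\Big)^{q-k}\prod_{j<k}\prod_{i\le j}\ell_i\ge1 .$$
Also $\sum_{i\le k}(q-i)\ge qk/4$. All $k$ pairs are thus resonant with probability at most $\delta^{qk/4}$. There are at most $25^{qk}$ choices of pairs, and $25\delta^{1/4}=e^{-1}$. The same argument applies to the second components. ∎

Put $\eta=e^{-\delta^2\omega^2/32}$, which is smaller than every negative power of $q$, and
$$\Delta=(1+4\varepsilon^2)^N-1+\eta .$$

**Lemma A.2.** *Let $\Phi(\mathbf z)=\sum_{\mathbf t\in\mathcal T}\phi_{\mathbf t}e^{\mathrm i\omega\mathbf t^T\mathbf z}$ with $|\phi_{\mathbf t}|\le\varepsilon^{|\mathbf t|}$, and let $\Phi'$ satisfy the same conditions. If $\mathbf w\sim N(\mathbf 0,\mathbf I_q)$ and $\|\mathbf u\|\le2$, then*
$$\Big|\mathrm E\big[\Phi(\mathbf R^T\mathbf w)\Phi'(\mathbf R'^T\mathbf w)e^{\mathrm i\mathbf u^T\mathbf w}\big]-\phi_{\mathbf 0}\phi'_{\mathbf 0}e^{-\|\mathbf u\|^2/2}\Big|\le\Delta .$$
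*If $\Phi'\equiv1$, the bound improves to $\eta$.*

*Proof.* The expectation equals
$$\sum_{\mathbf t,\mathbf t'}\phi_{\mathbf t}\phi'_{\mathbf t'}\exp\{-\|\omega(\mathbf R\mathbf t+\mathbf R'\mathbf t')+\mathbf u\|^2/2\}.$$
We bound the terms with $(\mathbf t,\mathbf t')\neq(\mathbf 0,\mathbf 0)$, using $|\phi_{\mathbf t}\phi'_{\mathbf t'}|\le(\varepsilon^{2|\mathbf t|}+\varepsilon^{2|\mathbf t'|})/2$.

In a subspace of dimension $k$, some $k$ coordinates determine the vector. The sum of $\varepsilon^{2|\mathbf t|}$ over its points in $\mathcal T$ is therefore at most $(1+4\varepsilon^2)^k$. So the nonzero resonant pairs contribute at most $(1+4\varepsilon^2)^N-1$. They contribute nothing if $\Phi'\equiv1$.

For a non-resonant pair, put $y=\|\mathbf R\mathbf t+\mathbf R'\mathbf t'\|>\delta$. Since $\omega\delta\ge4$, its Gaussian factor is at most $e^{-\omega^2y^2/8}\le e^{-\omega^2\delta^2/16}e^{-\omega^2y^2/16}$. For any $\mathbf x\in\mathbb R^q$, factorizing over coordinates gives
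$$\sum_{\mathbf t\in\mathcal T}e^{-\omega^2\|\mathbf x-\mathbf t\|^2/16}\le(1+4e^{-\omega^2/64})^q\le2 .$$
These pairs thus contribute at most $2(1+4\varepsilon^2)^qe^{-\omega^2\delta^2/16}$. This is at most $\eta$, because $4q\varepsilon^2\le\delta^2\omega^2/64$ by (A.1). ∎

#### A.4 Proof of (A.3)

Drop the subscript $\mathbf R$, and use primes for quantities built from $\mathbf R'$. Let $\nu$ be the positive measure with density $\Pi(\mathbf R^T\mathbf w)\Pi(\mathbf R'^T\mathbf w)$ relative to $N(\mathbf 0,\mathbf I_q)$, and let $\kappa$ be its mass. For fixed $\mathbf w_p$, put
$$\psi_l=\theta\,\mathbf b_l^T\mathbf w_p,\qquad S(\mathbf w)=\sum_l\sin(\omega\mathbf b_l^T\mathbf w+\psi_l),\qquad\alpha=\frac\varepsilon2\sum_l\sin\psi_l .$$
Then $f=\lambda\sum_{k\le s}S(\mathbf w_k)$ and $h=\lambda s\alpha$. Integrating out $Y$ and then each row gives
$$\langle F,F'\rangle=\kappa^p+\lambda^2\int\big\{s(s-1)\kappa^{p-3}\nu(S)\nu(S')+s\kappa^{p-2}\nu(SS')\big\}\,\nu(d\mathbf w_p). \tag{A.4}$$

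We have the identity
$$(1+\varepsilon\cos\omega z)\sin(\omega z+\psi)=\tfrac\varepsilon2\sin\psi+\sin(\omega z+\psi)+\tfrac\varepsilon2\sin(2\omega z+\psi).$$
As a function of $\mathbf z=\mathbf R^T\mathbf w$, the product $\Pi S$ therefore has constant coefficient $\alpha$. Its coefficient at $\mathbf t\in\mathcal T$ has modulus at most
$$(\varepsilon/2)^{|\mathbf t|}\big(|\mathbf t|/\varepsilon+q\varepsilon/2\big)\le K\varepsilon^{|\mathbf t|},\qquad K=\varepsilon^{-1}+q\varepsilon .$$
Applying Lemma A.2 to $\Pi$ and $\Pi S/K$ gives, uniformly in $\mathbf w_p$,
$$|\kappa-1|\le\Delta,\qquad|\nu(S)-\alpha|\vee|\nu(S')-\alpha'|\le K\Delta,\qquad|\nu(SS')-\alpha\alpha'|\le K^2\Delta. \tag{A.5}$$

*Pairs with $N=0$.* Here $\Delta=\eta$. Since $|\alpha|\le K\le q^C$, equations (A.4) and (A.5) give $\langle F,F'\rangle=1+\nu(hh')+O(q^C\eta)$. The function $hh'$ is a combination of exponentials $e^{\mathrm i\mathbf u^T\mathbf w_p}$ with $\|\mathbf u\|\le2$, whose coefficients have total modulus at most $q^C$. Another application of Lemma A.2 yields
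$$\langle F,F'\rangle=1+\mathrm E_{Q_0}[hh']+O(q^C\eta)=\langle G,G'\rangle+O(q^C\eta). \tag{A.6}$$

*The cross term.* Let $\nu_0$ have density $\Pi(\mathbf R^T\mathbf w)$ relative to $N(\mathbf 0,\mathbf I_q)$, and let $\kappa_0$ be its mass. Then
$$\langle F,G'\rangle=\kappa_0^p+\lambda s\kappa_0^{p-2}\int\nu_0(S)\,h'\,\nu_0(d\mathbf w_p).$$
The same argument with $\Phi'\equiv1$ shows that, for every $\mathbf R,\mathbf R'$,
$$\langle F,G'\rangle=\langle G,G'\rangle+O(q^C\eta). \tag{A.7}$$

*Pairs with $N\ge1$.* Put $x=Nq\varepsilon^2$. Since $\eta\le\varepsilon^2$, we have $1+\Delta\le e^{5N\varepsilon^2}$ and $\Delta\le5N\varepsilon^2e^{5x}$. By (A.5),
$$|\nu(S)\nu(S')|\le\alpha^2+\alpha'^2+2K^2\Delta^2,\qquad|\nu(SS')|\le\alpha^2+\alpha'^2+K^2\Delta .$$
Substituting in (A.4),
$$|\langle F,F'\rangle|\le(1+\Delta)^p\big\{1+\nu(h^2+h'^2)+\lambda^2K^2(2s^2\Delta^2+s\Delta)\big\}.$$
The first factor is at most $e^{Cx}$.

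For the middle term, $\|\Pi\|_4^4\le(1+12\varepsilon^2)^q$, and (A.2) gives $\|h\|_4^2\le C\varepsilon^2\omega^2\le Cx$. By Hölder's inequality, $\nu(h^2)\le\|\Pi\|_4^2\|h\|_4^2\le Cxe^{Cx}$, and likewise for $h'$.

For the last term, $\lambda^2K^2\le\sigma^2e^{2x}/(sq\varepsilon^2)$, so
$$\lambda^2K^2(2s^2\Delta^2+s\Delta)\le Cxe^{Cx}\Big(\frac{\sigma^2sN}{q^2}+\frac{\sigma^2n}{c_0q^2}\Big)\le Cxe^{Cx}.$$
Here we used $sN\le pq$, $n\le pq$ and $\sigma\to0$. Altogether, for a constant $C_*$ not depending on $c_0$,
$$|\langle F,F'\rangle|^n\le e^{C_*nx}=e^{C_*c_0qN}. \tag{A.8}$$

*Conclusion.* The left side of (A.3) equals
$$\mathrm E\big[\langle F,F'\rangle^n-\langle G,G'\rangle^n\big]-2\,\mathrm E\big[\langle F,G'\rangle^n-\langle G,G'\rangle^n\big].$$
We have $|\langle G,G'\rangle|\le1+\|h\|_2^2\le1+\sigma^2\omega^2/n$. By (A.6) and (A.7), the second expectation and the part of the first on $\{N=0\}$ are $O(nq^C\eta\,e^{\sigma^2\omega^2})$. This tends to zero, because $\sigma\to0$ and $\omega^2\ge\sqrt q$.

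Now take $c_0\le1/(2C_*)$. By Lemma A.1 and (A.8), the part on $\{N\ge1\}$ is at most
$$\sum_{k\ge1}2e^{-qk/2}+2e^{-q+\sigma^2\omega^2}$$
in absolute value. This also tends to zero, because $\omega^2\le p$. Thus (A.3) holds, and the theorem follows. ∎

### B Proofs of the upper bounds

#### B.1 Proof of Lemma 2.3

The vector $\mathbf v=\Omega_{jj}^{-1/2}\mathbf A^{-1}\mathbf e_j$ has unit length, and $\mathbf T_j=(\mathbf V^{-1/2}\mathbf B)\mathbf Z^T\mathbf v$ with $\mathbf V^{-1/2}\mathbf B$ orthogonal. Let the rows of $\mathbf M$ be an orthonormal basis of $\mathrm{span}\{\mathbf A^T\mathbf e_k:k\in\mathcal I\}$. Then $Y\perp\!\!\!\perp\mathbf Z\mid\mathbf M\mathbf Z$, and $\mathbf M\mathbf v=\mathbf 0$ because $j\notin\mathcal I$.

The variables $\xi_l=\mathrm E[\mathbf v^T\mathbf Z_{\cdot l}\mid\mathbf M\mathbf Z_{\cdot l}]$ are i.i.d. and centered. By Bessel's inequality,
$$\rho_j^2=\sum_l(\mathrm E[Y\xi_l])^2\le\mathrm E\xi_1^2 .$$
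We bound the right side in two ways.

First, $-g'/g=z-r'/r$. Functions of $\mathbf M\mathbf z$ are constant in the direction $\mathbf v$, so integration by parts in that direction gives
$$\xi_1=\mathrm E\Big[\sum_kv_k\,(r'/r)(Z_{k1})\ \Big|\ \mathbf M\mathbf Z_{\cdot1}\Big].$$
The variables $(r'/r)(Z_{k1})$ are independent with mean $\int r'\varphi=\int zg=0$. Hence, by Jensen's and Hölder's inequalities,
$$\mathrm E\xi_1^2\le\int\frac{r'^2}{r}\varphi\le2\sum_kkr_k^2\le2\Lambda^{2/\beta}D(g)^{1-1/\beta}.$$

Second, we use the inequality of Zamir & Feder (1993). It states that if a random vector has i.i.d. coordinates with differential entropy $\mathsf h$, then its image under a matrix with $k$ orthonormal rows has entropy at least $k\mathsf h$. The vector $(\mathbf M\mathbf Z_{\cdot1},\mathbf v^T\mathbf Z_{\cdot1})$ is centered, has identity covariance, and has dimension at most $s+1$. Its Kullback–Leibler divergence from the standard normal is therefore at most $(s+1)\mathrm{KL}(g\|\varphi)\le(s+1)D(g)$.

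The squared mean of a law on $\mathbb R$ is at most twice its divergence from $N(0,1)$. Apply this to the conditional law of $\mathbf v^T\mathbf Z_{\cdot1}$ given $\mathbf M\mathbf Z_{\cdot1}$ and use the chain rule. This gives $\mathrm E\xi_1^2\le2(s+1)D(g)$. ∎

#### B.2 Proof of Theorem 3.3

*The check passes under normality.* Let $\widehat\pi$ be the frequencies of $npq$ i.i.d. draws with cell probabilities $\pi$. The method of types (Cover & Thomas 2006, Theorem 11.2.1) and the inequality $H^2\le\mathrm{KL}$ give
$$\Pr\{H^2(\widehat\pi,\pi)>y\}\le(npq+1)^{q^2+2}e^{-npqy}. \tag{B.1}$$
Under $\mathcal P_{\mathrm N}$, the entries in step 1 are i.i.d. standard normal for each fixed pair in $\mathcal O$. For large $C_1$, a union bound shows that the check passes with probability $1-o(1)$.

*The check fails when $D(g)$ is large.* Consider any law in $\mathcal P$, and take the pair in $\mathcal O$ closest to $(\mathbf U^{-1/2}\mathbf A,\mathbf V^{-1/2}\mathbf B)$. Its entries in step 1 differ from those of $\mathbf Z_i$ by at most $2q^{-10}\|\mathbf Z_i\|_F$.

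By Markov's inequality, $\max_i\|\mathbf Z_i\|_F\le q^3$ with probability $1-O(q^{-2})$. Since $g$ is bounded, the probability that some entry of some $\mathbf Z_i$ lies within $2q^{-7}$ of a cell boundary is $O(q^{-1})$. So with probability $1-o(1)$, this pair has the same cell frequencies as the $\mathbf Z_i$, and (B.1) gives $H^2(\widehat\pi,\pi(g))\le C_1\log q/n$. On this event, the check can pass only if
$$H^2(\pi(g),\pi(\varphi))\le4C_1\log q/n .$$

Let $\bar r$ be the $\varphi$-average of $r$ on each cell. Since $\bar r\le3/2$, we have $\int(\bar r-1)^2\varphi\le5H^2(\pi(g),\pi(\varphi))$. On each bounded cell, $\varphi$ varies by a factor of at most two. The Poincaré inequality on those cells and the bound on $r$ in the tails give
$$\int(r-\bar r)^2\varphi\le C\frac{\log q}{q^4}\int r'^2\varphi+2q^{-5}\le\frac Cn .$$
Hence there is a constant $C_3$ such that, uniformly over laws with $D(g)>C_3\log q/n$, the algorithm selects nothing with probability $1-o(1)$.

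*The threshold suffices when $D(g)$ is small.* If $D(g)\le C_3\log q/n$, Lemma 2.3 gives $\rho_j^2\le Cd\log q/n$ for every inactive row.

Let $\boldsymbol\mu_j=\mathrm E[Y\mathbf T_j]$ and $\boldsymbol\zeta^{(m)}=\widehat{\boldsymbol\mu}_j^{(m)}-\boldsymbol\mu_j$. Since $r\le3/2$ and $|Y|\le1$, every unit projection of $\boldsymbol\zeta^{(m)}$ has sub-Gaussian norm at most $Cn^{-1/2}$. With probability $1-O(q^{-2})$, therefore,
$$|\boldsymbol\mu_j^T\boldsymbol\zeta^{(m)}|\le C\rho_j\sqrt{\frac{\log q}n},\qquad\|\boldsymbol\zeta^{(1)}\|\le C\sqrt{\frac qn},\qquad|\langle\boldsymbol\zeta^{(1)},\boldsymbol\zeta^{(2)}\rangle|\le C\|\boldsymbol\zeta^{(1)}\|\sqrt{\frac{\log q}n}.$$
The second bound uses a $1/2$-net of the sphere, and the third conditions on $\mathcal D_1$. A union bound over rows shows that, with probability $1-o(1)$,
$$|u_j-\rho_j^2|\le\frac{\rho_j^2}2+C\frac{\sqrt{q\log q}}n\qquad\text{for all }j\in[p]. \tag{B.2}$$
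For large $C_2$, on this event every inactive row has $u_j\le\tau$, and every row with $\rho_j^2\ge4\tau$ has $u_j>\tau$. Together with the two statements about the check, this proves the theorem. ∎
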